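\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title[Polynomial cost of fast controls for the KdV--Burgers--Huxley equation]{Boundary control of the generalized Korteweg--de Vries--Burgers--Huxley equation with integer exponent $\delta\ge2$: exact controllability and polynomial cost of fast controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Generalized Korteweg--de Vries--Burgers--Huxley equation; cost of fast controls; global exact controllability; resonance; monotonicity}
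\subjclass[2020]{93B05, 93C20, 35Q53}

\begin{abstract}
We study the equation
$$u_t=\nu u_{xx}-\mu u_{xxx}-\alpha u^{\delta}u_x+\beta u(1-u^{\delta})(u^{\delta}-\gamma),\qquad x\in(0,1),$$
where $\nu\ge0$, $\mu,\beta>0$, $\alpha\in\R$, $\gamma\in(0,1)$ and $\delta\ge2$ is an integer, with homogeneous Dirichlet conditions and the single control $u_x(1,t)=h(t)$. For the linearized equation, null controllability in a short time $T$ costs at least $e^{c/\sqrt T}$. We prove that the nonlinearity makes this cost polynomial, uniformly in the initial state. Every state in $L^2$ can be steered exactly to every state in $H^1_0$ in every time $T$, by a control whose $L^2$ norm is bounded by a polynomial in $1/T$ and the $H^1_0$ norm of the target. For even $\delta$ we find the sharp exponent: as $T\to0$, the cost of bringing the worst initial state to rest lies between $cT^{-1/(2\delta)}$ and $CT^{-1/(2\delta)}|\log T|^{1+1/(2\delta)}$. The proof combines a weighted monotonicity estimate, high-frequency waves, a resonance of $2\delta+1$ such waves, and Schauder's theorem.
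\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
How large must a control be if it has to act in a short time $T$? For a controllable linear system in finite dimension, the answer is a power of $1/T$ \cite{Se}. For the linear heat and Korteweg--de Vries (KdV) equations controlled from the boundary, it is exponential in a power of $1/T$ \cite{Gu,Li}. Nonlinear results obtained by linearization inherit this cost. We show that for the Korteweg--de Vries--Burgers--Huxley (KdVBH) equation with an integer exponent $\delta\ge2$, the nonlinear term changes the order of the answer.

\subsection{The model}
Mohan and Singh \cite{MS} considered the generalized KdVBH equation
\begin{equation}\label{eq}
u_t=\nu u_{xx}-\mu u_{xxx}-\alpha u^{\delta}u_x+\beta u(1-u^{\delta})(u^{\delta}-\gamma),\qquad x\in(0,1),\ t>0 .
\end{equation}
It adds a bistable reaction to the generalized KdV--Burgers equation, and dispersion to the generalized Burgers--Huxley equation. At large amplitude the reaction is the superlinear damping $-\beta u^{2\delta+1}$. Throughout the paper,
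$$\nu\ge0,\qquad \mu,\beta>0,\qquad \alpha\in\R,\qquad\gamma\in(0,1),\qquad\delta\in\{1,2,3,\dots\},$$
and no relation between these parameters is assumed.

\subsection{The boundary control}
In \cite{MS} the left end is held at zero, while $u_x(1,t)$ and $u_{xx}(1,t)$ are given by feedback laws modelled on those of \cite{BK,LK}. Exponential stability is obtained there for $\delta\in\{1,2\}$ when $\nu>\frac\beta4(1-\gamma)^2$, and for other $\delta$ when $\nu$ is large enough. We keep the first of these two inputs and replace the second by a Dirichlet condition:
\begin{equation}\label{bc}
u(0,t)=u(1,t)=0,\qquad u_x(1,t)=h(t),\qquad u(\cdot,0)=u_0 .
\end{equation}
These are the boundary conditions of Rosier \cite{Ro}. The problem is globally well posed for $u_0\in L^2(0,1)$ and $h\in L^2(0,T)$ (Theorem \ref{thm:wp}). We measure the cost of null controllability by
\begin{equation}\label{cost}
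\mathscr C(T)=\sup_{u_0\in L^2(0,1)}\ \inf\big\{\|h\|_{L^2(0,T)}:\ u(\cdot,T)=0\big\}\in[0,\infty].
\end{equation}
The supremum is taken over the whole space, with no normalization. Our main results are the following.

\begin{enumerate}
\item \emph{Sharp exponent} (Theorem \ref{thm:cost}). If $\delta$ is even, then for all small $T$,
$$cT^{-\frac1{2\delta}}\le\mathscr C(T)\le CT^{-\frac1{2\delta}}|\log T|^{1+\frac1{2\delta}} .$$
The lower bound holds for every $\delta\geq 1$.
\item \emph{Exact controllability at polynomial cost} (Theorem \ref{thm:exact}). If $\delta\ge2$, then for all $T>0$, $u_0\in L^2(0,1)$ and $u_T\in H^1_0(0,1)$, there is a control such that $u(\cdot,T)=u_T$ and
$$\|h\|_{L^2(0,T)}\le C\big(1+T^{-1}+\|u_T\|_{H^1_0}\big)^{p}.$$
Here $p$ depends only on $\delta$, and $C$ only on the parameters of \eqref{eq}. If $\delta=2$, every $u_T\in L^2(0,1)$ is reachable as well.
\end{enumerate}
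By contrast, the equation linearized at zero needs a control of norm at least $e^{c/\sqrt T}$ for the single state $u_0\equiv1$ (Proposition \ref{prop:linear}).

Let us compare with earlier work. Rosier \cite{Ro} proved local exact controllability of KdV under the conditions \eqref{bc} on intervals of noncritical length. For the linear equation in that setting, Niu and Xiang \cite{NX1} constructed null controls of cost $Ce^{C/\sqrt T}$. Lissy \cite{Li} showed that this order is optimal for related boundary conditions. Chapouly \cite{Ch} obtained small-time global controllability of KdV with the help of an additional control acting on the whole interval. Small-time global results were recently proved by Niu and Xiang \cite{NX2} for the cubic Schr\"odinger equation with a localized force, and by L\"u and Wang \cite{LW} for the heat equation with a cubic source and a boundary control. The main theorems of these two papers do not estimate the cost.

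For parabolic equations, superlinear damping is a classical obstruction to global controllability \cite{AT}. In particular, Patel, Bapu and Biswas \cite{PBB} proved that \eqref{eq} with $\mu=0$ and a localized interior control is not approximately controllable, however much time is allowed. When $\mu>0$ and $\delta\ge2$, the same damping term is what makes fast control cheap. We know of no earlier boundary control system for which a polynomial cost has been proved although the cost for its linearization is exponential.

\begin{remark}
Three questions remain open. For odd $\delta\ge3$, we prove that $\mathscr C(T)$ lies between two powers of $1/T$, but we do not identify the exponent. For even $\delta$, we do not know whether a logarithm is needed. For $\delta=1$, we prove no controllability result. The resonance that we use is absent in that case, since $z_1+z_2+z_3=0$ implies $z_1^3+z_2^3+z_3^3=3z_1z_2z_3$.
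\end{remark}

\subsection{Difficulties, approaches and novelties}
The usual route to global controllability ends with a local result based on the linearized equation. It requires an exponentially small error, so we avoid it. No observability inequality is used below.

The first difficulty is that the solutions are large and the viscosity may be small or zero. We combine the monotonicity of the reaction term, which is central in \cite{MS}, with an exponential weight in the manner of Kato \cite{Ka}. In the norm of $L^2(e^{\lambda x}dx)$, dispersion acts as an extra viscosity $3\mu\lambda/2$. For large $\lambda$ we obtain a stability estimate whose constant does not depend on the size of the solutions (Lemma \ref{lem:stab}). It then suffices to construct approximate solutions.

The second difficulty is to pass through the damping. A wave of wavenumber $k$ crosses the interval in a time of order $k^{-2}$. It therefore survives if its amplitude $A$ satisfies $A^{2\delta}\ll k^2$. While present, it damps all perturbations at a rate of order $A^{2\delta}$. This is a form of dither, or vibrational control \cite{ZS,BBM}. Taking $A^{2\delta}$ and $k^2$ slightly larger than $1/T$ gives a control of norm $Ak\sqrt T\approx T^{-1/(2\delta)}$. We construct these waves, with their boundary layers, up to an exponentially small error (Proposition \ref{prop:wave}). The iteration is in the spirit of Neishtadt's averaging theorem \cite{Ne}.

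The third difficulty is to act on low frequencies, which are the expensive ones in the linear theory. We send in $2\delta+1$ waves whose time frequencies add up to $0$ and whose wavenumbers add up to $\pi j$. The term $u^{2\delta+1}$ turns them into a force on the $j$th Fourier mode. The use of a nonlinearity to produce new directions goes back to the return method and power series expansions \cite{Co,CC}, and to Agrachev and Sarychev \cite{AS}. Resonant interactions are familiar in nonlinear geometric optics \cite{JMR}, and high-frequency waves are used to steer a background in \cite{NX2}. In our construction all parameters are polynomial in the reciprocal of the relative accuracy.

Finally, we pass from approximate to exact controllability by solving the equation backward in time and applying Schauder's theorem. This is related to Russell's forward--backward argument \cite{Ru} and to the fixed point argument for controllability in projections \cite{Sh}. For null controllability it needs only a relative accuracy of order $\sqrt T$.

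\subsection{Organization of the paper}
Section \ref{sec2} treats well-posedness and stability. Section \ref{sec3} constructs the high-frequency waves and deduces an open-loop stabilization result for even $\delta$. Exact controllability is proved in Section \ref{sec4}, and the bounds on $\mathscr C(T)$ in Section \ref{sec5}. The appendix contains the estimates for an ordinary differential equation used in the construction of the waves.

\section{Well-posedness}\label{sec2}
A linear change of time reduces \eqref{eq} to $\mu=1$ and affects only the constants in the results above. We assume $\mu=1$ from now on, and write the equation as $u_t-Lu+N(u)=0$, where
$$n=2\delta+1,\qquad L=\nu\partial_x^2-\partial_x^3-\beta\gamma,$$
$$N(u)=\Gamma(u^{\delta+1})+\beta u^n,\qquad\Gamma=\frac{\alpha}{\delta+1}\partial_x-\beta(1+\gamma).$$
The norms of $L^2(0,1)$, $H^1_0(0,1)$, $H^{-1}(0,1)$ and $L^\infty$ are denoted by $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_{-1}$ and $\|\cdot\|_\infty$. Positive constants $c,C$ depend only on the parameters of the equation, and $a\asymp b$ means $cb\le a\le Cb$. We set $Q_T=(0,1)\times(0,T)$ and
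$$X_T=C([0,T];L^2)\cap L^2(0,T;H^1_0),\qquad Y_T=L^1(0,T;L^2)+L^2(0,T;H^{-1}).$$

\subsection{The linear problem}
We shall need to reverse time. In this subsection we therefore allow $L=\nu\partial_x^2-\partial_x^3-b$ with arbitrary real $\nu$ and $b$. Let $L^*=\nu\partial_x^2+\partial_x^3-b$. A function $w\in L^2(0,T;H_0^1)$ is said to solve
\begin{equation}\label{lin}
w_t=Lw+g,\qquad w(0,t)=w(1,t)=0,\qquad w_x(1,t)=h(t)
\end{equation}
if, for all $\phi\in H^3(0,1)$ with $\phi(0)=\phi(1)=\phi'(0)=0$,
\begin{equation}\label{weak}
\frac d{dt}(w,\phi)=(w,L^*\phi)+h\,\phi'(1)+\langle g,\phi\rangle .
\end{equation}
Time derivatives are taken in the sense of distributions.

\begin{lemma}\label{lem:lin}
Let $0<T\le1$ and $h\in L^2(0,T)$.
\begin{enumerate}
\item[(a)] For $w_0\in L^2$ and $g\in Y_T$, problem \eqref{lin} has a unique solution $w\in X_T$ with $w(\cdot,0)=w_0$. It has a trace $w_x(0,\cdot)$, and
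$$\|w\|_{X_T}+\|w_x(0,\cdot)\|_{L^2(0,T)}\le C\big(\|w_0\|+\|h\|_{L^2(0,T)}+\|g\|_{Y_T}\big).$$
For every $\lambda>0$,
\begin{equation}\label{energy}
\frac d{dt}\int_0^1e^{\lambda x}w^2+(3\lambda+2\nu)\int_0^1e^{\lambda x}w_x^2\le C_\lambda\|w\|^2+e^\lambda h^2+2\langle g,e^{\lambda x}w\rangle .
\end{equation}
\item[(b)] The function $w(1-x,T-t)$ solves \eqref{lin} with coefficients $(-\nu,-b)$, source $-g(1-x,T-t)$ and control $-w_x(0,T-t)$.
\item[(c)] The semigroup $S(t)$ corresponding to $g=h=0$ is strongly continuous on $H^1_0$. For $0<t\le1$, it satisfies $\|S(t)y\|_1\le C\|y\|_1$ and $\|S(t)y\|_1\le Ct^{-1/2}\|y\|$.
\item[(d)] If $w\in L^2(0,T;H^1_0)\cap L^{n+1}(Q_T)$ solves \eqref{lin} with $g\in L^2(0,T;H^{-1})+L^{(n+1)/n}(Q_T)$, then $w\in C((0,T);L^2)$ and \eqref{energy} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y\in H^2\cap H^1_0$, integration by parts gives
\begin{equation}\label{ibp}
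\begin{aligned}
2\langle Ly,e^{\lambda x}y\rangle={}&e^\lambda y'(1)^2-y'(0)^2-(3\lambda+2\nu)\int_0^1e^{\lambda x}y'^2\\
&+(\lambda^3+\nu\lambda^2-2b)\int_0^1e^{\lambda x}y^2 .
\end{aligned}
\end{equation}
Take $3\lambda+2\nu\ge1$, and give $L$ the domain $\{y\in H^3:y(0)=y(1)=y'(1)=0\}$. Then $L-C$ is closed and dissipative in $L^2(e^{\lambda x}dx)$. So is its adjoint, by the reflection $x\mapsto1-x$. Hence $L$ generates a semigroup. After subtracting $h(t)x(x-1)$, we obtain classical solutions for smooth compactly supported data. For these, \eqref{ibp} and Gronwall's inequality give the estimates in (a), and (b) is a direct computation. Both statements extend by density.

For (d), let $w^\epsilon,g^\epsilon,h^\epsilon$ be mollifications in time. Since $L^1\subset H^{-1}$, the equation gives $w^\epsilon_{xxx}(t)\in H^{-1}$. Thus $w^\epsilon(t)\in H^2\cap H^1_0$, and \eqref{weak} gives $w_x^\epsilon(1,t)=h^\epsilon(t)$. By \eqref{ibp}, inequality \eqref{energy} holds for $w^\epsilon$ and for $w^\epsilon-w^{\epsilon'}$. Integrating the latter from a time at which $w^\epsilon$ converges in $L^2$, we see that $w^\epsilon$ converges in $L^2$ locally uniformly on $(0,T)$. We may then pass to the limit in \eqref{energy}. If $g=0$, this argument does not need $w\in L^{n+1}$, so it also proves the uniqueness in (a).

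For (c), the operators $S(t)$, $t\le1$, are uniformly bounded from $L^2$ to $L^2$ and from $H^3_0$ to $H^3\cap H^1_0$. We have $[L^2,H^3_0]_{1/3}=H^1_0$ and $[L^2,H^3]_{1/3}=H^1$ \cite[Chapter 1]{LM}. Interpolation and the density of $H^3_0$ in $H^1_0$ give the first bound and the strong continuity. By (a), $\|S(s)y\|_1\le Ct^{-1/2}\|y\|$ for some $s\in(0,t)$. Applying $S(t-s)$ gives the second bound.
\end{proof}

\subsection{Existence and uniqueness}
A \emph{solution} of \eqref{eq}--\eqref{bc} is a function $u\in X_T\cap L^{n+1}(Q_T)$ with $u(\cdot,0)=u_0$ which solves \eqref{lin} with $g=-N(u)$. If instead $g=-N(u)+r$ with $r\in L^2(0,T;H^{-1})$, we call $u$ a solution \emph{with residual} $r$. Lemma \ref{lem:lin}(d) applies to such functions, since $u^{\delta+1}\in L^2(Q_T)$ and $u^n\in L^{(n+1)/n}(Q_T)$. From now on,
$$\lambda=1+4^\delta\alpha^2/\beta .$$

\begin{lemma}\label{lem:stab}
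Let $T\le1$. Let $u$ be a solution with control $h$, and let $v$ be a solution with control $\tilde h$ and residual $r$. Then $w=u-v$ and $E=\int_0^1e^{\lambda x}w^2dx$ satisfy
\begin{equation}\label{diff}
E'+c\int_0^1\big(w_x^2+(|u|+|v|)^{2\delta}w^2\big)dx\le CE+C|h-\tilde h|^2-2\langle r,e^{\lambda x}w\rangle .
\end{equation}
Consequently,
\begin{equation}\label{stab}
\|w\|_{X_T}^2+\int_{Q_T}|w|^{n+1}\le C\big(\|w(\cdot,0)\|+\|h-\tilde h\|_{L^2(0,T)}+\|r\|_{Y_T}\big)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $F=(|u|+|v|)^\delta|w|$. We have $|u^{\delta+1}-v^{\delta+1}|\le(\delta+1)F$. As in \cite{MS},
$$(u^n-v^n)w=\tfrac12(u^{2\delta}+v^{2\delta})w^2+\tfrac12(u^{2\delta}-v^{2\delta})(u^2-v^2)\ge4^{-\delta}F^2 .$$
By Young's inequality,
\begin{align*}
\langle N(u)-N(v),e^{\lambda x}w\rangle&\ge\int_0^1e^{\lambda x}\big(4^{-\delta}\beta F^2-|\alpha|F|w_x|-CF|w|\big)\\
&\ge\int_0^1e^{\lambda x}\Big(\frac{4^{-\delta}\beta}2F^2-(\lambda-1)w_x^2-Cw^2\Big).
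\end{align*}
Inserting this in \eqref{energy} gives \eqref{diff}, because $3\lambda+2\nu>2(\lambda-1)$. Since $F^2\ge|w|^{n+1}$, Gronwall's and Young's inequalities give \eqref{stab}.
\end{proof}

\begin{theorem}\label{thm:wp}
Let $\delta\ge1$ and $T>0$. For $u_0\in L^2(0,1)$ and $h\in L^2(0,T)$, problem \eqref{eq}--\eqref{bc} has a unique solution. The map $(u_0,h)\mapsto u\in X_T$ is globally Lipschitz. If $h=0$, then
\begin{equation}\label{univ}
\|u(t)\|\le Ct^{-\frac1{2\delta}}\qquad\text{for }0<t\le\min(1,T).
\end{equation}
\end{theorem}

\begin{proof}
Uniqueness and the Lipschitz bound follow from \eqref{stab} on successive intervals. For existence, extend $h$ by zero and work on $[0,T+1]$. For $M>0$, let $[s]_M=\max(-M,\min(s,M))$. In $N$, replace $s^{\delta+1}$ by $q_M(s)=s[s]_M^\delta$ and $s^n$ by $f_M(s)=s[s]_M^{2\delta}$. The new nonlinearity is globally Lipschitz from $L^2$ to $H^{-1}$. Lemma \ref{lem:lin}(a) and the contraction principle give a solution $u_M\in X_{T+1}$.

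We have $|f_M(s)|^{(n+1)/n}\le sf_M(s)=q_M(s)^2$. Repeat the proof of Lemma \ref{lem:stab} with $v=0$ and $F=|q_M(u_M)|$. It shows that $u_M$, $q_M(u_M)$ and $f_M(u_M)$ are bounded in $X_{T+1}$, $L^2$ and $L^{(n+1)/n}$, respectively, and that
$$\int_0^1e^{\lambda x}u_M(t)^2\le e^{Ct}\Big(\int_0^1e^{\lambda x}u_0^2+C\int_0^th^2\Big).$$
Then $\partial_tu_M$ is bounded in $L^{(n+1)/n}(0,T+1;H^{-2})$. By the Aubin--Lions lemma, a subsequence converges almost everywhere and in $C([0,T+1];H^{-1})$. Its limit $u$ belongs to $L^{n+1}$ by Fatou's lemma. The nonlinear terms converge weakly, so $u$ satisfies \eqref{weak} with $g=-N(u)$. By Lemma \ref{lem:lin}(d), $u$ is continuous in $L^2$ on $(0,T]$. Weak continuity and the last displayed inequality give continuity at $0$.

If $h=0$, then \eqref{diff} with $v=0$ gives $E'+cE^{\delta+1}\le CE$, which implies \eqref{univ}.
\end{proof}

We record a consequence of \eqref{stab} with $v=0$. If $h=0$ on $[t_1,t_1+\tau]$ and $\tau\le1$, then
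\begin{equation}\label{H1}
\|u(t_0)\|_1\le C\tau^{-1/2}\|u(t_1)\|\qquad\text{for some }t_0\in(t_1,t_1+\tau).
\end{equation}

\section{Stabilization}\label{sec3}
\subsection{High-frequency waves}
Fix a smooth function $\chi:\R\to[0,1]$, supported in $[\frac14,\frac34]$ and equal to $1$ on $[\frac13,\frac23]$. We take it in the Gevrey class of order two, so that $\|\chi^{(q)}\|_\infty\le C^{q+1}(q!)^2$ for all $q\ge0$. A \emph{profile} is a real function
$$U(x,s,\theta)=\sum_{l\in\mathbb Z}U_l(x,s)e^{\ii l\theta},$$
where the sum is finite, and the $U_l$ are smooth on $[0,1]\times\R$ and vanish for $s\notin[\frac14,\frac34]$. Its \emph{harmonics} are the integers $l$ with $U_l\ne0$. We write $\Pi U=U_0$ for the mean in $\theta$. The number $k_0\ge1$ and the functions $\Psi_\kappa$ are those of Lemma \ref{lem:ode}.

\begin{proposition}\label{prop:wave}
There is $\eta_0\in(0,1)$ with the following property. Let $A,\tau>0$, $k\ge k_0$, and let $m\ge1$ be an integer such that
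\begin{equation}\label{eta}
\eta:=\frac{A^\delta}k+\frac{m^2}{k^2\tau}\le\eta_0 .
\end{equation}
Let $W(x,\theta)=\sum_{l\ne0}W_l(x)e^{\ii l\theta}$ be a real finite sum with
$$k^3W_\theta=LW,\qquad W(0,\theta)=W(1,\theta)=0,\qquad\sum_l\|W_l\|_\infty\le A .$$
Then there are profiles $V$ and $Z$ such that:
\begin{enumerate}
\item[(a)] $V=0$ at $x=0$ and $x=1$, and $V_x(1,s,\theta)=\chi(s)W_x(1,\theta)$;
\item[(b)] every harmonic of $Z$ is a harmonic of $W$, and
$$\|V-\chi W\|_\infty\le C\eta A,\qquad\|V-Z\|_\infty\le CA^{\delta+1}/k;$$
\item[(c)] the function $v(x,t)=V(x,t/\tau,k^3t)$ satisfies
$$v_t-Lv+N(v)=(\Pi N(V))(x,t/\tau)+r,\qquad\sup_t\|r(t)\|_{-1}\le C2^{-m}Ak^2;$$
\item[(d)] if $\delta$ is even and all harmonics of $W$ are odd, then $\Pi N(V)=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1:} \emph{Norms.} For $\varrho>0$, let
$$|U|_\varrho=\sum_{l}\sum_{q\ge0}\frac{\varrho^q}{(q!)^2}\|\partial_s^qU_l\|_\infty .$$
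This norm increases with $\varrho$ and dominates $\|U\|_\infty$. By the Leibniz rule, $|U\tilde U|_\varrho\le|U|_\varrho|\tilde U|_\varrho$. There are $\varrho_0$ and $C_1$, depending only on $\chi$, such that $|\chi W|_{\varrho_0}\le C_1A$. Put $\varrho_j=\varrho_0e^{-j/m}$. For $0\le j\le m$,
\begin{equation}\label{cauchy}
|\partial_sU|_{\varrho_{j+1}}\le\varrho_j^{-1}\sup_{q\ge0}\big((q+1)^2e^{-q/m}\big)|U|_{\varrho_j}\le Cm^2|U|_{\varrho_j}.
\end{equation}
Define
$$\mathscr RU=\sum_{l\ne0}e^{\ii l\theta}(\ii lk^3-L)^{-1}U_l,$$
where the inverse is taken with the boundary conditions $y(0)=y(1)=y'(1)=0$. This operator maps profiles to profiles and commutes with $\partial_s$. Lemma \ref{lem:ode}(a), with $\kappa=kl^{1/3}$, gives
\begin{equation}\label{res}
|\mathscr RU|_\varrho\le Ck^{-2}|U|_\varrho,\qquad|\mathscr R\Gamma U|_\varrho\le Ck^{-1}|U|_\varrho .
\end{equation}

\noindent\textbf{Step 2:} \emph{Iteration.} Let $\mathscr F(U)=\mathscr R(\tau^{-1}\partial_sU+N(U))$. If $0\le j\le m$ and $|U|_{\varrho_j},|\tilde U|_{\varrho_j}\le2C_1A$, then \eqref{cauchy} and \eqref{res} give
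$$|\mathscr F(U)-\mathscr F(\tilde U)|_{\varrho_{j+1}}\le C\Big(\frac{m^2}{k^2\tau}+\frac{A^\delta}k+\frac{A^{2\delta}}{k^2}\Big)|U-\tilde U|_{\varrho_j}\le C_2\eta|U-\tilde U|_{\varrho_j}.$$
The same bound holds when $N$ is omitted. Choose $\eta_0\le1/(2C_2)$, and set
$$V^{(-1)}=0,\qquad V^{(j+1)}=\chi W-\mathscr F(V^{(j)}).$$
By induction, for $0\le j\le m$,
\begin{equation}\label{iter}
|V^{(j)}-V^{(j-1)}|_{\varrho_j}\le(C_2\eta)^jC_1A,\qquad|V^{(j)}|_{\varrho_j}\le2C_1A .
\end{equation}
Take $V=V^{(m)}$. Property (a) and the first bound in (b) follow.

Define $Z^{(j)}$ by the same iteration with $N$ omitted, and take $Z=Z^{(m)}$. This linear iteration creates no new harmonic. Moreover,
$$|V^{(j+1)}-Z^{(j+1)}|_{\varrho_{j+1}}\le\tfrac12|V^{(j)}-Z^{(j)}|_{\varrho_j}+|\mathscr RN(V^{(j)})|_{\varrho_j}.$$
The last term is at most $CA^{\delta+1}/k$, and $V^{(0)}=Z^{(0)}$. This completes (b).

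\noindent\textbf{Step 3:} \emph{The residual.} We have $(k^3\partial_\theta-L)\mathscr R=I-\Pi$ and $\Pi V^{(j)}=0$. Hence
\begin{align*}
&(\tau^{-1}\partial_s+k^3\partial_\theta-L)V+N(V)-\Pi N(V)\\
&\qquad=\tau^{-1}\partial_s(V^{(m)}-V^{(m-1)})+(I-\Pi)\big(N(V^{(m)})-N(V^{(m-1)})\big).
\end{align*}
By \eqref{cauchy} and \eqref{iter}, the $H^{-1}$ norm of the right side is at most
$$C2^{-m}A\big(m^2/\tau+A^\delta+A^{2\delta}\big)\le C2^{-m}Ak^2,$$
uniformly in $(s,\theta)$. This proves (c). If $\delta$ is even, the powers $\delta+1$ and $n$ are odd. Under the assumption of (d), all $V^{(j)}$ and $N(V^{(j)})$ then have only odd harmonics, so their means vanish.
\end{proof}

\subsection{Open-loop stabilization}
For even $\delta$, one explicit signal brings all states close to zero.

\begin{theorem}\label{thm:dither}
Let $\delta$ be even. There are constants $a,b>0$ with the following property. For $0<T\le1$ and an integer $m\ge1$, put
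$$B=a(m/T)^{\frac1{2\delta}},\qquad k=bm/\sqrt T,\qquad h(t)=Bk\,\chi(t/T)\cos(k^3t).$$
Then $\|h\|_{L^2(0,T)}\le Cm^{1+\frac1{2\delta}}T^{-\frac1{2\delta}}$, and for every $u_0\in L^2(0,1)$ the solution satisfies
$$\|u(T)\|\le CT^{-2}e^{-m/2}.$$
\end{theorem}

\begin{proof}
The bound on $h$ is immediate. Until $a$ and $b$ are fixed, all constants below are independent of them.

\noindent\textbf{Step 1:} \emph{The wave.} Let $W=Bk\re\big(e^{\ii\theta}\Psi_k(x)/\Psi_k'(1)\big)$. By Lemma \ref{lem:ode}(b), we may take $A=CB$ and $\tau=T$ in Proposition \ref{prop:wave}. Since $\eta\le Ca^\delta/b+b^{-2}$ and $k\ge b$, both $\eta$ and $1/k$ are as small as we wish when $b$ is large in terms of $a$. We obtain a solution $v$ with control $h$ and residual $r$, where $\|r(t)\|_{-1}\le C2^{-m}Bk^2$. It vanishes for $t\notin[T/4,3T/4]$.

Let $d(x)=\min(x,1-x)$. For $t\in[T/3,2T/3]$,
$$\big|v(x,t)-B'e^{\nu x/3}\cos(kx+k^3t+\varphi)\big|\le CB\big(\eta+k^{-1}+e^{-kd(x)/2}\big),$$
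where $B'\asymp B$ and $\varphi$ is a constant phase.

\noindent\textbf{Step 2:} \emph{Coercivity.} Fix $t\in[T/3,2T/3]$. By the last estimate, there is a constant $\ell$ such that the following holds when $\eta+1/k$ is small. Every interval $I\subset(0,1)$ of length at least $\ell/k$ contains an interval $I'$ of length $1/k$ on which $|v|\ge cB$. Partition $(0,1)$ into intervals $I$ with lengths between $\ell/k$ and $2\ell/k$. For $w\in H^1$,
$$\int_Iw^2\le Ck^{-2}\int_Iw_x^2+C\int_{I'}w^2 .$$
If $b\ge a^\delta$, then $B^{2\delta}\le k^2$. Summing over the partition, we get
\begin{equation}\label{coer}
\int_0^1(w_x^2+v^{2\delta}w^2)\ge cB^{2\delta}\|w\|^2 .
\end{equation}

\noindent\textbf{Step 3:} \emph{Decay.} For $w=u-v$, inequalities \eqref{diff} and \eqref{coer} give
$$E'\le\Big(C-ca^{2\delta}\frac mT\mathbf 1_{[T/3,2T/3]}\Big)E+C\|r\|_{-1}^2 .$$
Fix $a$ so that $ca^{2\delta}\ge6$, and then fix $b$ as required above. The control vanishes on $[0,T/4]$, so $E(T/4)\le CT^{-1/\delta}$ by \eqref{univ}. Since $v(\cdot,T)=0$,
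\[\|u(T)\|\le CT^{-\frac1{2\delta}}e^{-m}+C2^{-m}Bk^2\le CT^{-2}m^32^{-m}\le CT^{-2}e^{-m/2}.\qedhere\]
\end{proof}

\section{Exact controllability}\label{sec4}
In this section $\delta\ge2$, so that $n\ge5$. Cube roots are real.

\subsection{Resonant frequencies}
\begin{lemma}\label{lem:res}
For every large integer $M$, there are integers $l_1,\dots,l_n$ with $|l_q|\asymp M$ such that:
\begin{enumerate}
\item[(a)] a vector $\xi\in\mathbb Z^n$ with $\sum|\xi_q|\le n$ satisfies $\sum\xi_ql_q=0$ if and only if $\xi=0$ or $\xi=\pm(1,\dots,1)$;
\item[(b)] $\Delta:=\sum l_q^{1/3}\asymp M^{-2/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(z_1,\dots,z_n)$ consist of $1,5,9,-7,-8$, followed by $\delta-2$ pairs $1,-1$. Then $\sum z_q=\sum z_q^3=0$. On the hyperplane $\{d\in\mathbb Q^n:\sum d_q=0\}$, consider the linear form $\sum z_q^{-2}d_q$, and the forms $\sum\xi_qd_q$ with $\sum|\xi_q|\le n$ and $\xi\ne0,\pm(1,\dots,1)$. These are finitely many nonzero forms. Hence there is an integer point $d$ of the hyperplane at which none of them vanishes. Changing its sign if necessary, we may assume that $\sum z_q^{-2}d_q>0$.

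Put $l_q=Mz_q^3+d_q$, so that $\sum l_q=0$. For the vectors $\xi$ just listed and for large $M$, the number $\sum\xi_ql_q$ is not divisible by $M$. This proves (a). Property (b) follows from
\[l_q^{1/3}=M^{1/3}z_q+\tfrac13M^{-2/3}z_q^{-2}d_q+O(M^{-5/3}).\qedhere\]
\end{proof}

\subsection{Approximate controllability}
Let $K_0$ be a large constant. We call a pair $(K,\varepsilon)$ \emph{admissible} if $K\ge K_0$ is an integer and
$$1\le\varepsilon\le K\quad\text{when $\delta$ is odd},\qquad2^{-K/2}\le\varepsilon\le K\quad\text{when $\delta$ is even}.$$
We set $T_K=K^{1-5n}$, so that $T_K\le1/K$.

\begin{proposition}\label{prop:approx}
If $K_0$ is large enough, then for every admissible pair $(K,\varepsilon)$ there is a continuous affine map $\mathscr H:L^2\times L^2\to L^2(0,T_K)$ with the following property. If $\|y_0\|_1,\|y_1\|_1\le\varepsilon$, then the solution starting from $y_0$ with control $h=\mathscr H(y_0,y_1)$ satisfies
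$$\|u(T_K)-y_1\|\le C\varepsilon/K,\qquad\|h\|_{L^2(0,T_K)}\le K^{11n}\varepsilon^{1/n}.$$
\end{proposition}

\begin{proof}
\textbf{Step 1:} \emph{A path from $y_0$ to $y_1$.} Put $e_j(x)=e^{n\nu x/3}\sin(\pi jx)$. For $y\in L^2$, let $\hat y(j)$ be the sine coefficients of $e^{-n\nu x/3}y$, and let $P_Ky=\sum_{j\le K}\hat y(j)e_j$. For $y\in H^1_0$,
$$\sum_jj^2\hat y(j)^2\le C\|y\|_1^2,\qquad\|y-P_Ky\|\le C\|y\|_1/K .$$
Set $g_j=\hat y_1(j)-\hat y_0(j)$, $\chi_*=\int\chi^n$, and
$$\tau=K^{-5n},\qquad B=(\varepsilon/\tau)^{1/n}=K^5\varepsilon^{1/n},\qquad M=K^{9n},\qquad m=K .$$
Since $\varepsilon\le K$,
\begin{equation}\label{small}
B^{2\delta}\tau=\varepsilon/B\le K^{-4}.
\end{equation}
Divide $[0,T_K]$ into $K$ intervals of length $\tau$. On the $j$th interval we use the local time $t\in[0,\tau]$ and define
$$y(t)=P_Ky_0+\sum_{j'<j}g_{j'}e_{j'}+\frac{g_je_j}{\chi_*}\int_0^{t/\tau}\chi(s)^nds .$$
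This is a smooth path from $P_Ky_0$ to $P_Ky_1$, with $\|y(t)\|_1\le C\varepsilon$ and $\|Ly(t)\|\le CK^2\varepsilon$.

\noindent\textbf{Step 2:} \emph{The control.} Take $l_q$ and $\Delta$ from Lemma \ref{lem:res}. On the $j$th interval, let $k=\pi j/\Delta$ and $\kappa_q=kl_q^{1/3}$. Then
$$\sum_q\kappa_q=\pi j,\qquad cK^{6n}\le k\le|\kappa_q|\le CK^{9n+1}.$$
Define
$$W=2B\re\sum_{q=1}^na_q\Psi_{\kappa_q}(x)e^{\ii l_q\theta},\qquad a_1=\frac{\ii g_j}{2\beta\,n!\,\chi_*\varepsilon},\qquad a_2=\dots=a_n=1 .$$
As $|a_1|\le C$, we may take $A=CB$ in Proposition \ref{prop:wave}. By \eqref{small}, $A^\delta\le C\tau^{-1/2}$. Therefore
\begin{equation}\label{omega}
\omega:=\eta+k^{-1/2}\le CK^{-3n},\qquad\tau^{-1/2}\omega\le CK^{-n/2}\le CK^{-2}.
\end{equation}
In particular, \eqref{eta} holds if $K_0$ is large. Let $V,Z,v,r$ be given by Proposition \ref{prop:wave}.

The function $v$ vanishes near both ends of its time interval. Thus $\tilde u=y+v$ is smooth on $[0,1]\times[0,T_K]$, vanishes at $x=0,1$, and goes from $P_Ky_0$ to $P_Ky_1$. Define
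$$h(t)=\tilde u_x(1,t)=y_x(1,t)+\chi(t/\tau)W_x(1,k^3t).$$
The last expression is an affine function of the first $K$ coefficients of $y_0$ and $y_1$, and it defines $\mathscr H$. Moreover, for large $K_0$,
$$|h|\le CK\varepsilon+CBK^{9n+1}\le CK^{9n+6}\varepsilon^{1/n}\le K^{11n}\varepsilon^{1/n}.$$

\noindent\textbf{Step 3:} \emph{The resonant force.} The residual of $\tilde u$ is
\begin{equation}\label{resid}
\big[y_t+\beta\Pi(V^n)\big]+\Gamma\Pi(V^{\delta+1})+\big[N(y+v)-N(v)\big]-Ly+r .
\end{equation}
We claim that, on each interval, each of these five terms has $Y_\tau$ norm at most $C\varepsilon K^{-2}$.

A product of $d$ factors $e^{\pm\ii l_q\theta}$ has frequency $\sum\xi_ql_q$, where $\sum|\xi_q|$ is at most $d$ and has the parity of $d$. Take $d=n$, which is odd. By Lemma \ref{lem:res}(a), only $\xi=\pm(1,\dots,1)$ contributes to the mean. Hence
$$\Pi(W^n)=2\,n!\,B^n\re\Big(a_1\prod_{q=1}^n\Psi_{\kappa_q}\Big).$$
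By Lemma \ref{lem:ode}(b), the product differs from $e^{(\ii\pi j+n\nu/3)x}$ by $O(k^{-1/2})$ in $L^2$. Using $B^n=\varepsilon/\tau$ and Proposition \ref{prop:wave}(b), we obtain
$$\Big\|\beta\Pi(V^n)+\frac{g_j}{\tau\chi_*}\chi^ne_j\Big\|\le CB^n\omega .$$
The first term of \eqref{resid} thus has $L^1(0,\tau;L^2)$ norm at most $C\varepsilon\omega$.

\noindent\textbf{Step 4:} \emph{The mean of $V^{\delta+1}$.} For $d=\delta+1<n$, only $\xi=0$ can contribute to the mean.

If $\delta$ is even, parity excludes $\xi=0$, so $\Pi(Z^{\delta+1})=0$. Proposition \ref{prop:wave}(b) then gives $|\Pi(V^{\delta+1})|\le CB^n/k$. Hence
$$\|\Gamma\Pi(V^{\delta+1})\|_{L^2(0,\tau;H^{-1})}\le C\varepsilon\tau^{-1/2}/k\le C\varepsilon K^{-2}.$$

If $\delta$ is odd, $B^{-\delta-1}\Pi(W^{\delta+1})$ is a fixed homogeneous polynomial of degree $(\delta+1)/2$ in the functions $|a_q\Psi_{\kappa_q}|^2$. Therefore, for a number $c_*$ with $|c_*|\le C$,
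$$\big\|\Pi(V^{\delta+1})-c_*(B\chi)^{\delta+1}e^{(\delta+1)\nu x/3}\big\|\le CB^{\delta+1}\omega .$$
We estimate $\Gamma$ of the explicit term in $L^1(0,\tau;L^2)$, and $\Gamma$ of the error in $L^2(0,\tau;H^{-1})$. In this case $\varepsilon\ge1$, so $B\ge K^5$. By \eqref{omega},
$$\|\Gamma\Pi(V^{\delta+1})\|_{Y_\tau}\le CB^{\delta+1}(\tau+\tau^{1/2}\omega)=C\varepsilon B^{-\delta}(1+\tau^{-1/2}\omega)\le C\varepsilon K^{-2}.$$

\noindent\textbf{Step 5:} \emph{The remaining terms.} We have $|y|\le C\varepsilon\le CB$ and $|v|\le CB$. By \eqref{small},
\begin{align*}
\|(y+v)^n-v^n\|_{L^1(0,\tau;L^2)}&\le C\varepsilon B^{2\delta}\tau\le C\varepsilon K^{-4},\\
\big\|\Gamma\big((y+v)^{\delta+1}-v^{\delta+1}\big)\big\|_{L^2(0,\tau;H^{-1})}&\le C\varepsilon B^\delta\tau^{1/2}\le C\varepsilon K^{-2}.
\end{align*}
Next, $\|Ly\|_{L^1(0,\tau;L^2)}\le C\varepsilon K^2\tau$. Finally, $\varepsilon\ge2^{-K/2}$ gives $B\le K^52^{K/2}\varepsilon$, so
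$$\|r\|_{Y_\tau}\le C2^{-K}Bk^2\le C\varepsilon2^{-K/2}K^{18n+7}\le C\varepsilon K^{-2}.$$
This proves the claim. Summing over the $K$ intervals, we see that the residual of $\tilde u$ has $Y_{T_K}$ norm at most $C\varepsilon/K$. The errors $y_0-P_Ky_0$ and $y_1-P_Ky_1$ obey the same bound in $L^2$. The result follows from \eqref{stab}.
\end{proof}

\subsection{From approximate to exact controllability}
The next lemma gives a trajectory that ends at a prescribed state. Along it, an initial error in $L^2$ becomes a final error in $H^1_0$.

\begin{lemma}\label{lem:back}
There are $c_0\in(0,1)$ and $C_0\ge1$ with the following property. Let $R\ge1$ and $0<\tau\le c_0R^{-4\delta}$. To each $z\in H^1_0$ with $\|z\|_1\le R$, one can associate $y_z\in H^1_0$ and $h_z\in L^2(0,\tau)$ such that:
\begin{enumerate}
\item[(a)] $\|y_z\|_1+\|h_z\|_{L^2(0,\tau)}\le C_0\|z\|_1$;
\item[(b)] the map $z\mapsto(y_z,h_z)$ is continuous for the $L^2$ norms of $z$, $y_z$ and $h_z$;
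\item[(c)] if $y\in L^2$ and $\|y-y_z\|\le\sqrt\tau/C_0$, then the solution starting from $y$ with control $h_z$ satisfies $u(\tau)\in H^1_0$ and
$$\|u(\tau)-z\|_1\le C_0\tau^{-1/2}\|y-y_z\| .$$
\end{enumerate}
\end{lemma}

\begin{proof}
On a ball of radius $CR$ in $H^1_0$,
\begin{equation}\label{lip}
\|N(f)-N(g)\|\le CR^{2\delta}\|f-g\|_1,\qquad\|N(f)-N(g)\|_{-1}\le CR^{2\delta}\|f-g\| .
\end{equation}
Let $Jf(x)=f(1-x)$, and consider
\begin{equation}\label{back}
\left\{\begin{aligned}
&\psi_t=-\nu\psi_{xx}-\psi_{xxx}+\beta\gamma\psi+JN(J\psi),\\
&\psi(0,t)=\psi(1,t)=\psi_x(1,t)=0,\qquad\psi(\cdot,0)=Jz .
\end{aligned}\right.
\end{equation}
By Lemma \ref{lem:lin}(c) and \eqref{lip}, the Duhamel map of this problem has Lipschitz constant at most $CR^{2\delta}\sqrt\tau\le C\sqrt{c_0}$ on a ball of radius $CR$ in $C([0,\tau];H^1_0)$. For small $c_0$, we obtain a solution with $\sup_t\|\psi(t)\|_1\le C\|z\|_1$. Put
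$$v(t)=J\psi(\tau-t),\qquad y_z=v(0),\qquad h_z(t)=-\psi_x(0,\tau-t).$$
By Lemma \ref{lem:lin}(b), $v$ solves \eqref{eq} with control $h_z$, and $v(\tau)=z$. Now apply Lemma \ref{lem:lin}(a) to $\psi$, and to the difference of two such solutions. The second inequality in \eqref{lip} allows us to absorb the source when $c_0$ is small. This proves (a) and (b).

For (c), let $w=u-v$. By \eqref{stab}, there is $t_0\in(0,\tau)$ with $\|w(t_0)\|_1\le C\tau^{-1/2}\|y-y_z\|$. This is at most $1$ if $C_0$ is large. The same contraction argument solves
$$\tilde w(t)=S(t-t_0)w(t_0)-\int_{t_0}^tS(t-s)\big(N(v+\tilde w)-N(v)\big)(s)\,ds$$
in $C([t_0,\tau];H^1_0)$, with $\|\tilde w(\tau)\|_1\le C\|w(t_0)\|_1$. The function $v+\tilde w$ is a solution with control $h_z$ which equals $u$ at time $t_0$. By uniqueness, $\tilde w=w$ on $[t_0,\tau]$.
\end{proof}

\begin{proposition}\label{prop:exact}
There is $c_1\in(0,1)$ with the following property. Let $u_T\in H^1_0$, $0<\sigma\le1$ and $0<\tau\le c_0(1+\|u_T\|_1)^{-4\delta}$. Let $(K,\varepsilon)$ be an admissible pair such that
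\begin{equation}\label{cond}
C_0(\|u_T\|_1+\sigma)\le\varepsilon\le c_1K\sigma\sqrt\tau .
\end{equation}
Then every $y_0$ with $\|y_0\|_1\le\varepsilon$ can be steered exactly to $u_T$ in time $T_K+\tau$, by a control of $L^2$ norm at most $K^{11n}\varepsilon^{1/n}+\varepsilon$.
\end{proposition}

\begin{proof}
The set $\mathcal B=\{z\in H^1_0:\|z-u_T\|_1\le\sigma\}$ is convex and compact in $L^2$. Apply Lemma \ref{lem:back} with $R=1+\|u_T\|_1$. For $z\in\mathcal B$, we have $\|y_z\|_1+\|h_z\|_{L^2(0,\tau)}\le\varepsilon$. Starting from $y_0$, use the control $\mathscr H(y_0,y_z)$ followed by $h_z$. This control has the stated bound. Let $\Phi(z)$ be the final state.

The map $\Phi$ is continuous in $L^2$, by Lemma \ref{lem:back}(b), the continuity of $\mathscr H$ and Theorem \ref{thm:wp}. If $c_1$ is small, Proposition \ref{prop:approx} and \eqref{cond} give
$$\|u(T_K)-y_z\|\le C\varepsilon/K\le\sigma\sqrt\tau/C_0 .$$
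By Lemma \ref{lem:back}(c), $\|\Phi(z)-z\|_1\le\sigma$. Thus $z\mapsto u_T+z-\Phi(z)$ maps $\mathcal B$ into itself. Schauder's theorem gives a fixed point $z$, and then $\Phi(z)=u_T$.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $\delta\ge2$. There are $C$ and $p=p(\delta)$ such that, for all $T>0$, $u_0\in L^2(0,1)$ and $u_T\in H^1_0(0,1)$, some control $h$ with
$$\|h\|_{L^2(0,T)}\le C\big(1+T^{-1}+\|u_T\|_1\big)^p$$
steers the solution of \eqref{eq}--\eqref{bc} to $u(T)=u_T$. If $\delta=2$, then every $u_T\in L^2(0,1)$ is reachable from every $u_0\in L^2(0,1)$, in every time $T>0$, by a control in $L^2(0,T)$.
\end{theorem}

\begin{proof}
\textbf{Step 1:} \emph{Targets in $H^1_0$.} We may assume $T\le1$, since otherwise we first use $h=0$ on $[0,T-1]$. Put
$$R=1+\|u_T\|_1,\qquad\Lambda=R+T^{-1},\qquad\tau_*=\min(T/4,\,c_0R^{-4\delta}).$$
Consider the uncontrolled solution. By \eqref{univ} and \eqref{H1}, every subinterval of $[T/2,T]$ of length $\tau_*/2$ contains a time $t_0$ with
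$$\|u(t_0)\|_1\le\varepsilon:=C_0R+C\tau_*^{-1/2}T^{-\frac1{2\delta}} .$$
Let $K$ be the least integer not smaller than $K_0$, $4/T$ and $c_1^{-1}\varepsilon\sqrt{2/\tau_*}$. Then $(K,\varepsilon)$ is admissible. Since $\tau_*^{-1}\le C\Lambda^{4\delta}$, we have $K\le C\Lambda^{4\delta+1}$.

Choose $t_0$ as above in $[T-T_K-\tau_*,\,T-T_K-\tau_*/2]$, and use $h=0$ up to time $t_0$. Then apply Proposition \ref{prop:exact} with $y_0=u(t_0)$, $\sigma=1$ and $\tau=T-T_K-t_0\in[\tau_*/2,\tau_*]$. The state $u_T$ is reached at time $T$, by a control of norm at most $2K^{11n+1}$. We may take $p=(4\delta+1)(11n+1)$.

\noindent\textbf{Step 2:} \emph{Targets in $L^2$ when $\delta=2$.} By Agmon's inequality, $X_\tau$ embeds in $L^4(0,\tau;L^\infty)$ and in $L^6(Q_\tau)$, uniformly in $\tau$. If $f,g\in X_\tau$ have $L^4(0,\tau;L^\infty)$ norms at most $\omega\le1$, then H\"older's inequality gives
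$$\|N(f)-N(g)\|_{Y_\tau}\le C\|f^3-g^3\|_{L^2(Q_\tau)}+C\|f^5-g^5\|_{L^1(0,\tau;L^2)}\le C\omega^2\|f-g\|_{X_\tau}.$$
Let $\psi_0$ solve the linear part of \eqref{back} with $z=u_T$. Given $\varrho>0$, choose $\tau<\min(T,1)$ so that $\|\psi_0\|_{L^4(0,\tau;L^\infty)}\le\varrho$. On the ball of $X_\tau$ with center $\psi_0$ and radius $\varrho$, we may take $\omega=C\varrho$. If $\varrho(1+\|u_T\|)$ is small, the Duhamel map of \eqref{back} is therefore a contraction of this ball. Reflecting its fixed point, we obtain a solution $v$ on $[T-\tau,T]$, with a control in $L^2$, such that $v(T)=u_T$. Choose $t_1\in(T-\tau,T)$ with $v(t_1)\in H^1_0$. By Step 1 we can reach $v(t_1)$ at time $t_1$, and then follow $v$.
\end{proof}

\section{The cost of fast controls}\label{sec5}
\begin{theorem}\label{thm:cost}
Let $\mathscr C(T)$ be defined by \eqref{cost}. There is $T_0\in(0,1)$ such that the following hold for $0<T\le T_0$.
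\begin{enumerate}
\item[(a)] For every $\delta\ge1$, $\ \mathscr C(T)\ge cT^{-\frac1{2\delta}}$.
\item[(b)] For every $\delta\ge2$, $\ \mathscr C(T)\le CT^{-p}$.
\item[(c)] For even $\delta$, $\ \mathscr C(T)\le CT^{-\frac1{2\delta}}|\log T|^{1+\frac1{2\delta}}$. In particular,
$$\lim_{T\to0}\frac{\log\mathscr C(T)}{\log(1/T)}=\frac1{2\delta}.$$
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) is contained in Theorem \ref{thm:exact}.

\noindent\textbf{Step 1:} \emph{The lower bound.} Fix $\phi\in C_c^\infty(0,1)$ with $\|\phi\|=1$. Let $u_0=B\phi$, where $B=bT^{-1/(2\delta)}$ and $b>0$ will be chosen small. Suppose that $u(T)=0$ for a control with $\|h\|_{L^2(0,T)}\le B$. By \eqref{stab} with $v=0$, we have $\int_{Q_T}|u|^{n+1}\le CB^2$. Integrating \eqref{weak} in time and using H\"older's inequality, we find
$$B\le C\int_{Q_T}(1+|u|^n)\le CT+CT^{\frac1{n+1}}B^{\frac{2n}{n+1}}=CT+Cb^{\frac\delta{\delta+1}}B .$$
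Fix $b$ so that $Cb^{\delta/(\delta+1)}\le\frac12$. Then $B\le2CT$, which is false for small $T$. Hence $\mathscr C(T)\ge B$.

\noindent\textbf{Step 2:} \emph{The upper bound for even $\delta$.} Put
$$u_T=0,\qquad\tau=T/4,\qquad K=\lceil4/T\rceil,\qquad\varepsilon=K^{-11n^2},\qquad\sigma=\varepsilon/C_0 .$$
For small $T$, the pair $(K,\varepsilon)$ is admissible and $\tau\le c_0$. Condition \eqref{cond} also holds, since $K\sqrt\tau\to\infty$ as $T\to0$.

Let $u_0\in L^2$ be arbitrary. On $[0,T/4]$, use the signal of Theorem \ref{thm:dither} for the time $T/4$, and then let $h=0$. By \eqref{H1}, there is $t_0\in(T/4,T/2)$ with
$$\|u(t_0)\|_1\le CT^{-5/2}e^{-m/2}.$$
The right side is at most $\varepsilon$ for an integer $m\le C|\log T|$ which does not depend on $u_0$. Proposition \ref{prop:exact} now steers $u(t_0)$ to zero in time $T_K+\tau\le T/2$, by a control of norm at most $2$. Afterwards we use $h=0$. The whole control has norm at most $Cm^{1+\frac1{2\delta}}T^{-\frac1{2\delta}}+2$, which proves (c).
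\end{proof}

For comparison, we show that the cost is exponential for the equation linearized at zero. Bounds of this order are known for related systems \cite{Li}. We include a short proof for our boundary conditions.

\begin{proposition}\label{prop:linear}
Let $w$ solve \eqref{lin} with $L=\nu\partial_x^2-\partial_x^3-\beta\gamma$, $g=0$ and $w(\cdot,0)\equiv1$. If $T$ is small and $w(\cdot,T)=0$, then $\|h\|_{L^2(0,T)}\ge e^{c/\sqrt T}$.
\end{proposition}

\begin{proof}
For an integer $j\ge1$, let $\phi(x)=\sin^{3j}(\pi x)$ and $F(t)=(w(t),\phi)$. For $q<j$, the function $(L^*)^q\phi$ and its first derivative vanish at both ends. By \eqref{weak}, $F^{(q)}=(w,(L^*)^q\phi)$ for $q\le j$, and these derivatives vanish at $t=T$. Bernstein's inequality for trigonometric polynomials gives $\|(L^*)^j\phi\|_\infty\le(Cj^3)^j$. By Taylor's formula at $T$ and Lemma \ref{lem:lin}(a),
$$\frac1{3j+1}\le F(0)\le\frac{T^j}{j!}(Cj^3)^j\sup_t\|w(t)\|\le(C_3Tj^2)^j\big(1+\|h\|_{L^2(0,T)}\big).$$
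Taking $j=\lfloor(eC_3T)^{-1/2}\rfloor$ gives $1+\|h\|_{L^2(0,T)}\ge e^j/(3j+1)$.
\end{proof}

\appendix
\section{Some useful estimates}
Here $L=\nu\partial_x^2-\partial_x^3-\beta\gamma$ acts on complex functions, and $d(x)=\min(x,1-x)$.

\begin{lemma}\label{lem:ode}
There is $k_0\ge1$ such that the following hold for real $\kappa$ with $|\kappa|\ge k_0$.
\begin{enumerate}
\item[(a)] For $g_0,g_1\in C^\infty([0,1])$, the problem
$$(\ii\kappa^3-L)y=g_0+g_1',\qquad y(0)=y(1)=y'(1)=0$$
has a unique solution, and $\|y\|_\infty\le C\kappa^{-2}\|g_0\|_\infty+C|\kappa|^{-1}\|g_1\|_\infty$.
\item[(b)] There is a solution $\Psi_\kappa$ of $(\ii\kappa^3-L)\Psi_\kappa=0$ with $\Psi_\kappa(0)=\Psi_\kappa(1)=0$, $|\Psi_\kappa'(1)|\asymp|\kappa|$, and
$$\big|\Psi_\kappa(x)-e^{(\ii\kappa+\nu/3)x}\big|\le C\big(|\kappa|^{-1}+e^{-|\kappa|d(x)/2}\big).$$
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\ii\kappa^3-L=P(\partial_x)$, where $P(\zeta)=\zeta^3-\nu\zeta^2+\beta\gamma+\ii\kappa^3$. For large $|\kappa|$, the roots of $P$ are
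$$\zeta_0=\ii\kappa+\frac\nu3+O(|\kappa|^{-1}),\qquad\zeta_\pm=\frac{\pm\sqrt3|\kappa|-\ii\kappa}2+O(1),$$
and $|P'(\zeta_j)|\asymp\kappa^2$. With $x_0=x_-=0$ and $x_+=1$, put
$$Gg(x)=\sum_{j\in\{0,+,-\}}\frac1{P'(\zeta_j)}\int_{x_j}^xe^{\zeta_j(x-x')}g(x')\,dx' .$$
The exponentials in these integrals are uniformly bounded. The sums $\sum_j\zeta_j^q/P'(\zeta_j)$ equal $0,0,1$ for $q=0,1,2$. Hence $P(\partial_x)Gg=g$, and $\|(Gg)^{(q)}\|_\infty\le C|\kappa|^{q-2}\|g\|_\infty$ for $q\le2$. Thus $y_*=Gg_0+(Gg_1)'$ solves the differential equation in (a), and
$$\|y_*\|_\infty+|\kappa|^{-1}\|y_*'\|_\infty\le C\kappa^{-2}\|g_0\|_\infty+C|\kappa|^{-1}\|g_1\|_\infty .$$

The homogeneous equation has the uniformly bounded basis $e^{\zeta_0x}$, $e^{\zeta_+(x-1)}$, $e^{\zeta_-x}$. In this basis, the map $y\mapsto(y(0),y(1),y'(1)/\kappa)$ has the matrix
$$\begin{pmatrix}1&0&1\\ e^{\zeta_0}&1&0\\ e^{\zeta_0}\zeta_0/\kappa&\zeta_+/\kappa&0\end{pmatrix}+O(e^{-|\kappa|/2}).$$
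Its entries are bounded, and the modulus of its determinant tends to $\sqrt3\,e^{\nu/3}$. Its inverse is therefore uniformly bounded. Correcting the boundary values of $y_*$ proves (a).

For (b), take $\Psi_\kappa=e^{\zeta_0x}+c_+e^{\zeta_+(x-1)}+c_-e^{\zeta_-x}$. The Dirichlet conditions give $c_+=-e^{\zeta_0}+O(e^{-|\kappa|/2})$ and $c_-=-1+O(e^{-|\kappa|/2})$. The pointwise bound follows, and $\Psi_\kappa'(1)=e^{\zeta_0}(\zeta_0-\zeta_+)+o(1)$.
\end{proof}

\end{document}
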